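# Discounting as the Minimax Method for Coding Non-Stationary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive compressors and online change detectors often follow a changing distribution by discounting old counts, because this is cheap. We show that it is also optimal, including the leading constant. Consider all sources over $d+1$ letters, with arbitrary dependence on the past, whose next-letter distribution moves by an average Kullback-Leibler divergence of at most $\Delta$ per step. If the probabilities stay well above $\Delta^{1/3}$, the minimax redundancy per letter is $(1+o(1))(d^2\Delta)^{1/3}$ as $\Delta\to0$. The Krichevsky-Trofimov estimator with discount rate $2(\Delta/d)^{1/3}$ attains this value, while every moving window loses a factor of at least $2/\sqrt3$. The optimality extends to adaptive Context Tree Weighting. We also find the minimax redundancy for independent letters, and prove a bound for individual sequences that controls false alarms in change detection.

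*Keywords:* Non-stationary sources, minimax redundancy, discounting, compression, change point

## 1 Introduction

Many adaptive compressors predict the next letter from counts that are shrunk by a fixed factor after each observation. The same device underlies methods that detect change points and outliers from code lengths (Takeuchi and Yamanishi 2006), as well as the adaptive Context Tree Weighting (CTW) algorithm of O'Neill et al. (2012). It costs about as much as counting, and it is usually seen as a cheap substitute for a Bayesian treatment of change.

Sunehag et al. (2012) began a theory of these methods. They bounded the redundancy of the Krichevsky-Trofimov (KT) estimator with a moving window, for independent bits whose parameter moves little in the Kullback-Leibler (KL) sense. They argued informally that discounting should do better on drifting sources, and that the bounds should pass to adaptive CTW. This leaves three questions. What is the least redundancy that any code can guarantee under drift? How much is lost by using something as simple as discounting? Is discounting really better than a window?

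We answer all three for the class of sources whose next-letter distribution moves by an average KL divergence of at most $\Delta$ per step. The class has no model of how the distribution moves. It may creep or jump, and it may react to the letters already produced. With $d+1$ letters and probabilities that are not too small, the least redundancy is asymptotically $(d^2\Delta)^{1/3}$ per letter. Discounted KT loses nothing to first order, and windowed KT loses at least 15 percent.

The upper bound uses a potential function whose curvature is tuned to small estimation errors and whose tails absorb large ones. The lower bound uses a source that moves away from its own discounted estimate. Such a source needs very little drift to reveal ever finer digits of its initial parameter, and every code must pay for those digits.

**Related work.** Stationary sources cost $\frac d2\ln n$ nats (Krichevsky and Trofimov 1981), and piecewise stationary sources are treated by Merhav (1993) and Willems (1996). For exponential smoothing, Mattern (2015, 2018) proves bounds of order $\sqrt n$ or $\sqrt{n\ln n}$, multiplied by a measure of the comparator's variation. Cube-root rates are known in online regression (Moroshko and Crammer 2013, Baby and Wang 2019). Zhang et al. (2026) obtain rates that are minimax up to logarithmic factors for portfolios, which include log loss prediction, under Jensen-Shannon path lengths. These results do not determine the constant for drifting sources.

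The closest exact results are Gaussian. Muth (1960) shows that discounting is the best linear forecast of a random walk observed in noise. Differencing a drifting Gaussian mean gives a moving average channel, whose feedback capacity was found by Kim (2006). At low power his formula gives the Gaussian counterpart of our constant for $d=1$. Our lower bound adapts the feedback codes of Schalkwijk and Kailath (1966) and Butman (1969). Our upper bound needs a different argument, since a single jump can take a finite-alphabet source out of any Gaussian approximation. Our result for independent letters uses water-filling; see Pinsker (1980) and Mourtada (2023) for estimation and coding over Gaussian ellipsoids.

## 2 Discounted Krichevsky-Trofimov Estimation for Drifting Sources

The alphabet has $k=d+1\ge2$ letters, and code lengths are in nats. Write $\mathbf 1_x$ for the unit vector of the letter $x$ and $|N|$ for the sum of the entries of $N$. The discounted KT estimator with rate $\gamma\in(0,1)$ is

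$$N_1=0,\qquad N_{t+1}=(1-\gamma)(N_t+\mathbf 1_{x_t}),\qquad p_t(x)=\frac{N_t(x)+1/2}{|N_t|+k/2}.$$

It defines the code $Q_\gamma(x_{1:n})=\prod_tp_t(x_t)$.

**Minimax redundancy.** A source is any probability distribution $P$ on strings of length $n$. Let $\theta_t=P(\cdot\mid x_{<t})$. The drift of $P$, and the redundancy of a code $Q$ with predictions $q_t$, are

$$D(P)=E\sum_{t<n}KL(\theta_t\|\theta_{t+1}),\qquad R(Q,P)=E\sum_{t\le n}KL(\theta_t\|q_t)=KL(P\|Q).$$

Let $\mathcal D(n,\Delta,L)$ be the class of sources with $D(P)\le n\Delta$ and with all $\theta_t(x)\ge L$.

By the *slow drift limit* we mean that $k$ is fixed, $\Delta\to0$ and $n\Delta^{1/3}/\ln^2(1/\Delta)\to\infty$. This allows $n$ to be arbitrarily large. It also covers a fixed smooth curve $\theta(t/n)$, for which $\Delta$ has order $n^{-2}$.

**Theorem 1.** *In the slow drift limit, suppose that $L\le1/(2k)$ and $L/\Delta^{1/3}\to\infty$. Then*

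$$\inf_Q\ \sup_{P\in\mathcal D(n,\Delta,L)}R(Q,P)=(1+o(1))\,n\,(d^2\Delta)^{1/3},$$

*and $Q_\gamma$ with $\gamma=2(\Delta/d)^{1/3}$ attains this value. For $L=0$, the minimax redundancy and the worst-case redundancy of this $Q_\gamma$ are both $\Theta(n\Delta^{1/3})$.*

The upper bound follows from an inequality that holds for every source.

**Theorem 2.** *For every $k$ and $\varepsilon>0$ there are $C,\gamma_0>0$ such that, for all $n$, all $\gamma\le\gamma_0$ and all $P$,*

$$R(Q_\gamma,P)\le(1+\varepsilon)\left(\frac{d\gamma n}3+\frac{4D(P)}{3\gamma^2}\right)+C\sum_{t,x}E\min\left\{\gamma,\frac{\gamma^2}{\theta_t(x)}\right\}+C\ln^2\frac1\gamma.$$

The next lemma supplies the potential function. Put $\ell(y)=y-1-\ln y$.

**Lemma 3.** *For $0\le r<1/2$ define a convex $C^1$ function $v$ on $(0,\infty)$ by $v(1)=v'(1)=0$ and*

$$y\,v''(y)=\begin{cases}1,&y<1-r,\\ 2/3,&|y-1|<r,\\ 2/y^2,&y>1+r.\end{cases}$$

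*Let $w(y)=yv'(y)-v(y)$. Then $|w|\le2$ and $0\le v(y)\le\max\{1,y\}$, and $v'(y)\to-\infty$ as $y\to0$. For every $\varepsilon\in(0,1/4)$ there is an $r\in(0,\varepsilon)$ such that*

$$(1-\varepsilon)\left(\ell(y)+\tfrac38w(y)^2\right)\le(y-1)v'(y)\qquad\text{for all }y>0.\tag{1}$$

*Proof.* Note that $w'=yv''$. Let $v_0,w_0$ be the functions for $r=0$. For $y\le1$ we have $v_0=y\ln y-y+1$ and $w_0=y-1$, so

$$(y-1)v_0'-\ell=y\ln y-y+1\ge\tfrac12(y-1)^2\ge\tfrac38w_0^2.$$

For $y\ge1$ put $q=1-1/y$. Then $v_0=(y-1)^2/y$, $w_0=2q$ and $\ln y\ge q+q^2/2$, so

$$(y-1)v_0'-\ell=\ln y-q(1-q)\ge\tfrac32q^2=\tfrac38w_0^2.$$

Thus $v_0$ satisfies (1) with $\varepsilon=0$.

For general $r$ we have $0\le v''\le v_0''$, and hence $0\le v\le v_0$ and $|w|\le|w_0|$. Also $v'-v_0'=O(r)$ uniformly in $y$. This proves the assertions other than (1).

For $|y-1|\le1/2$ we have $2/3\le w'\le2$, so $w=a(y-1)$ for some $a\in[2/3,2]$. On this range $\frac12+\frac38a^2\le a$. Uniformly in $r$,

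$$\ell=\tfrac12(y-1)^2+O(|y-1|^3),\qquad (y-1)v'=a(y-1)^2+O(|y-1|^3).$$

Hence (1) holds on a neighbourhood of $1$ that depends only on $\varepsilon$. Outside it $|v_0'|$ is bounded away from zero, so $v'/v_0'\ge1-\varepsilon$ there when $r$ is small. Together with $|w|\le|w_0|$ this gives (1). □

*Proof for Theorem 2.* Take $\varepsilon,r,v$ as in Lemma 3. Constants depend only on $k$ and $\varepsilon$, and $\gamma$ is assumed small. Let $kl(a,b)=a\ln(a/b)-a+b$. Summing $kl$ over the letters gives $KL$. Moreover $kl(a,b)\le(a-b)^2/b$, and $kl(a,b)=a\,\ell(b/a)$ for $a>0$. Maximising over $a$ shows that

$$\tau(a-b)\le kl(a,b)+b(e^\tau-1-\tau)\qquad(a\ge0,\ b>0,\ \tau\in\mathbb R).\tag{2}$$

*Step 1: the update.* Put

$$\beta=1-\gamma,\qquad s=\beta+\gamma k/2\in[1,2],\qquad\eta=\gamma/(2s),\qquad M_t=|N_t|+k/2.$$

Then $M_{t+1}=\beta M_t+s$, so $M_t$ increases to $s/\gamma$. Fix a letter $x$ and write $p_t$ for $p_t(x)$. The update reads

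$$p_{t+1}=(1-g_t)p_t+g_t\tilde x_t,\qquad g_t=\frac s{M_{t+1}},\qquad\tilde x_t=(1-k\eta)\,1\{x_t=x\}+\eta\in[0,1].$$

Given the past, $\tilde x_t$ has mean $\lambda_t=(1-k\eta)\theta_t(x)+\eta$ and variance at most $\lambda_t(1-\lambda_t)$.

We have $\gamma\le g_t\le2/3$ and $p_t\ge1/(2M_{t+1})\ge g_t/4$. Also $g_t\le\gamma/(1-\beta^t)$, which gives $\Lambda:=\sum_{t\ge1}(g_t-\gamma)=O(\ln(1/\gamma))$. Define the deterministic weights

$$\omega_t=M_t\sum_{j\ge0}\frac{\beta^j}{M_{t+j}},\qquad\kappa_t=g_t\omega_{t+1}=\sum_{j\ge0}\beta^jg_{t+j},\qquad\sigma_t=\kappa_tg_t.$$

They satisfy

$$\omega_t\le1/\gamma,\qquad1\le\kappa_t\le1+\Lambda,\qquad\omega_{t+1}-\omega_t=\kappa_t-1,\qquad\omega_1\le\kappa_1/g_1=O(1+\Lambda).$$

Since $\sigma_t-\gamma=\kappa_t(g_t-\gamma)+\gamma(\kappa_t-1)\ge0$,

$$\sum_t|\sigma_t-\gamma|\le\Lambda^2+2\Lambda.\tag{3}$$

*Step 2: an observation.* Let $V(\lambda,p)=\lambda v(p/\lambda)$. This function is convex and takes values in $[0,1]$ on $(0,1]^2$. With $y=p/\lambda$,

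$$\partial_\lambda V=-w(y),\qquad\partial_pV=v'(y),\qquad\partial_p^2V=yv''(y)/p.$$

Put $y_t=p_t/\lambda_t$, $V_t=V(\lambda_t,p_t)$ and $G_t=\lambda_t(y_t-1)v'(y_t)$. Convexity gives $G_t\ge V_t$. Let $E_t$ be expectation given $x_{<t}$. Taylor's formula in $p$ gives

$$\omega_{t+1}E_tV(\lambda_t,p_{t+1})-\omega_tV_t=-G_t-(\kappa_t-1)(G_t-V_t)+\rho_t,\tag{4}$$

where $\rho_t$ is $\omega_{t+1}$ times the expected second-order remainder.

Drop the index $t$. We have $p_{t+1}\ge p/3$ and

$$E_t(p_{t+1}-p)^2\le g^2\big(\lambda(1-\lambda)+(\lambda-p)^2\big)\le g^2(\lambda+p).$$

As $yv''\le2$, it follows that $\rho\le3\sigma(1+1/y)$. We claim that

$$\rho\le\varepsilon G+(\kappa-1)(G-V)+\sigma\left(\frac{1-\lambda}3+\varepsilon\right)+C\min\{\sigma,\sigma^2/\lambda\}.\tag{5}$$

All four terms on the right are nonnegative. Choose $y_0<1$ such that $(y-1)v'(y)\ge24/\varepsilon$ for $y\le y_0$. There are three cases.

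(a) Suppose $y\le y_0$. From $g\le4p$ we get $\rho\le24\kappa\lambda\le\varepsilon\kappa G$. Since $V\le\lambda\le G/2$, the first two terms of (5) suffice.

(b) Suppose $|y-1|\le r/2$ and $g<r\lambda/2$. Then $p/\lambda$ and $p_{t+1}/\lambda$ are both within $r$ of $1$. Hence
$$\rho\le\frac{\sigma(1-\lambda+r^2)}{3(1-r)},$$
and the third term suffices because $r<\varepsilon$.

(c) In the remaining case $\rho\le C_1\sigma$, where $C_1=3(1+1/y_0)$. If $g\ge r\lambda/2$, then $\sigma/\lambda\ge r/2$ and the last term suffices. If $|y-1|>r/2$, then $G\ge c_1\lambda$ for a constant $c_1>0$. Now either $C_1\sigma\le\varepsilon c_1\lambda$ and the first term suffices, or $\sigma/\lambda>\varepsilon c_1/C_1$ and the last term suffices.

*Step 3: a move of the source.* By convexity in $\lambda$,

$$V_{t+1}-V(\lambda_t,p_{t+1})\le w(y_{t+1})(\lambda_t-\lambda_{t+1}).$$

Set
$$\mu=\frac{4e^{2\gamma}}{3(1-\varepsilon)^2\gamma^2},\qquad\tau=\frac{\omega_{t+1}w(y_{t+1})}{\mu}.$$
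Then $|\tau|\le2\gamma$, so $e^\tau-1-\tau\le e^{2\gamma}\tau^2/2$. By (2), on every path,

$$\omega_{t+1}\big(V_{t+1}-V(\lambda_t,p_{t+1})\big)\le\mu\,kl(\lambda_t,\lambda_{t+1})+\tfrac38(1-\varepsilon)^2\lambda_{t+1}w(y_{t+1})^2.\tag{6}$$

Insert (5) into (4), sum over $t\le n$, add (6) for $t<n$, and take expectations. The potentials telescope. By (1),

$$(1-\varepsilon)G_t\ge(1-\varepsilon)^2\left(kl(\lambda_t,p_t)+\tfrac38\lambda_tw(y_t)^2\right),$$

so the terms in $w^2$ are absorbed. The last two terms of (5) are Lipschitz in $\sigma$, uniformly in $\lambda$, and (3) lets us replace $\sigma_t$ by $\gamma$ in them. We obtain

$$\begin{aligned}(1-\varepsilon)^2E\sum_tkl(\lambda_t,p_t)\le{}&\mu E\sum_{t<n}kl(\lambda_t,\lambda_{t+1})+\gamma E\sum_t\left(\frac{1-\lambda_t}3+\varepsilon\right)\\&+CE\sum_t\frac{\gamma^2}{\lambda_t}+C\ln^2\frac1\gamma.\end{aligned}\tag{7}$$

*Step 4: back to $\theta$.* Write $\theta=\theta_t(x)$ and $\delta=\lambda-\theta=\eta(1-k\theta)$. For small $\gamma$ we have $\lambda\ge\max\{\gamma/4,\theta/2\}$ and $\delta\ge-\varepsilon\lambda$. Consider the identity

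$$kl(\theta,p)=kl(\theta,\lambda)+kl(\lambda,p)+\delta\ln(p/\lambda).$$

Bound its last term by (2) with $a=\varepsilon\lambda+\delta$, $b=\varepsilon\lambda$ and $\tau=\ln(p/\lambda)$. This gives

$$kl(\theta,p)\le(1+\varepsilon)\,kl(\lambda,p)+(1+1/\varepsilon)\,\delta^2/\lambda.$$

Here $|\delta|\le k\gamma$ and $\gamma^2/\lambda\le4\min\{\gamma,\gamma^2/\theta\}$.

Combine this with (7) and sum over the letters. The numbers $1-\lambda_t$ sum to $d$. By convexity of $KL$, the numbers $kl(\lambda_t,\lambda_{t+1})$ sum to at most $KL(\theta_t\|\theta_{t+1})$. The theorem follows after rescaling $\varepsilon$. □

**Least favourable sources.** We now construct sources on which no code does better.

*Proof for Theorem 1.* For $\gamma=2(\Delta/d)^{1/3}$ we have $d\gamma/3+4\Delta/(3\gamma^2)=(d^2\Delta)^{1/3}$. The sum over $t,x$ in Theorem 2 is always at most $kn\gamma$, and it is $o(n\gamma)$ when $L/\gamma\to\infty$. The last term is $o(n\gamma)$. This proves both upper bounds.

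For the lower bound, fix a small $\varepsilon>0$ and a large $T$. Put

$$h=(1-\varepsilon)(\Delta/d)^{1/3},\qquad B=\lceil T/h\rceil.$$

Let $u$ be the uniform distribution. Let $\mathcal Z$ be the $d$-dimensional space of vectors with sum zero, with norm $\|z\|^2=k\sum_xz(x)^2$. Let $\Pi$ be the projection of $u+\mathcal Z$ onto the ball of radius $h^{1/4}$ around $u$. For small $h$, all probabilities in this ball exceed $1/(2k)$. On the ball, $KL(\theta\|\theta')=(\frac12+o(1))\|\theta-\theta'\|^2$ uniformly.

A *seed* is a vector $z\in\mathcal Z$ with $\|z\|\le\sqrt h$. It generates a block of $B$ letters as follows. Start from $\phi_1=u+z$ and $e_1=z$. Draw $x_t$ from $\theta_t=\Pi\phi_t$, and set

$$\xi_t=\mathbf 1_{x_t}-\theta_t,\qquad\phi_{t+1}=\phi_t+he_t,\qquad e_{t+1}=(1-h)e_t-2h\xi_t.$$

*The drift.* The $\xi_t$ are bounded martingale differences with $E_t\|\xi_t\|^2=d-\|\theta_t-u\|^2$. By induction,

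$$E\|e_t\|^2\le\frac{4hd}{2-h}.\tag{8}$$

Since $\Pi$ is non-expansive, the expected drift within a block is at most $(1+o(1))Bdh^3$.

Put $\chi_j=1-(1-h)^{j-1}$ for $j\ge1$, and $\chi_j=0$ for $j\le0$. Solving the recursion gives

$$\phi_t=u+(1+\chi_t)z-2h\sum_{j=1}^{t-1}\chi_j\xi_{t-j}.\tag{9}$$

Thus $E\|\phi_t-u\|^2\le CTh$, with $C$ depending only on $k$. By Azuma's inequality and a union bound, the probability that $\theta_t\ne\phi_t$ somewhere in the block is at most $\exp(-c_Th^{-1/2})$ for small $h$, where $c_T>0$.

To fill length $n$, concatenate such blocks, each with its own seed. Between two blocks insert $\lceil\sqrt T/h\rceil$ letters, during which $\theta$ moves linearly from its last value to the next starting point. After the last complete block keep $\theta$ constant. Each transition has expected drift $O(\sqrt T\,h^2)$, so

$$D(P)\le\big(1+O(T^{-1/2})+o(1)\big)\,ndh^3.$$

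For large $T$ and small $\Delta$, every choice of seeds therefore gives a source in $\mathcal D(n,\Delta,1/(2k))$.

*The information.* Within a block let $m_1=u$ and $m_{t+1}=m_t+2h(\mathbf 1_{x_t}-m_t)$. This discounted average depends only on the letters. If the projection is never active, induction gives $e_t=\phi_t-m_t$, and hence

$$\phi_{t+1}=(1+h)\phi_t-hm_t.$$

On that event $e_{B+1}=(1+h)^Bz+F(x_{1:B})$, where $F$ does not depend on $z$. By (8), $\|e_{B+1}\|\le\sqrt{Th}$ with probability at least $1-3d/T$. So the letters determine $z$ to within $(1+h)^{-B}\sqrt{Th}$, except with probability $3d/T+o(1)$.

Choose a maximal set of seeds whose mutual distances exceed twice this accuracy. Comparing volumes shows that it has at least $\big((1+h)^B/(2\sqrt T)\big)^d$ elements. Draw the seeds of the blocks independently and uniformly from this set. By Fano's inequality, each block carries at least $dT-O(\ln T)-o(1)$ nats about its seed. The pairs of seed and block are independent. Hence the mutual information $I$ between all seeds and $x_{1:n}$ satisfies

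$$I\ge\big(1-O(T^{-1/2})-o(1)\big)\,ndh.$$

If $\bar P$ is the average of $P$ over the seeds, then for every code $Q$,

$$E_{\rm seeds}\,R(Q,P)=I+KL(\bar P\|Q)\ge I.\tag{10}$$

Letting $T\to\infty$ and then $\varepsilon\to0$ finishes the proof. □

On these sources, every optimal code has to imitate discounting.

**Corollary 4.** *Under the first assumptions of Theorem 1, there is a mixture $\bar P$ of sources in the class with the following property. If $Q$ has worst-case redundancy $(1+o(1))n(d^2\Delta)^{1/3}$, then its predictions $q_t$ and the predictions $p_t$ of the optimal $Q_\gamma$ satisfy*

$$E_{\bar P}\sum_t\|q_t-p_t\|_1^2=o(n\Delta^{1/3}).$$

*Proof.* Let $\varepsilon\to0$ and $T\to\infty$ slowly enough in the construction. By (10), both $KL(\bar P\|Q)$ and $KL(\bar P\|Q_\gamma)$ are $o(n\Delta^{1/3})$. Apply the chain rule, Pinsker's inequality and the triangle inequality. □

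**Remark 5.** *Neither $n$ nor $\Delta$ has to be known. Mixing the codes $Q_{1/j}$, $j\ge2$, with weights $1/(j(j-1))$ adds only $O(\ln(1/\Delta))$ nats. For known $n$, a geometric grid of $O(\varepsilon^{-1}\ln n)$ rates comes within a factor $1+\varepsilon$ of the optimum.*

**Geometrically drifting sources.** There is also a fully explicit bound, valid for every string and arbitrarily near the end points. It charges each move by a Rényi divergence of order $1/\gamma$.

**Theorem 6.** *Let $\alpha=1/\gamma$. For every string $x_{1:n}$ and all distributions $\theta_1,\dots,\theta_n$ with positive entries,*

$$\ln\frac{\prod_t\theta_t(x_t)}{Q_\gamma(x_{1:n})}\le\sum_{t<n}J_t+\frac d2\left((n-1)\ln\frac1{1-\gamma}+\ln\frac1\gamma\right)+\ln k,$$

*where $J_t=\ln\sum_x\theta_t(x)^\alpha\theta_{t+1}(x)^{1-\alpha}\ge0$.*

*Proof.* Let $\beta=1-\gamma$, $a_0=0$ and $a_t=\beta a_{t-1}+\mathbf 1_{x_t}$, so that $1\le|a_t|\le\alpha$ for $t\ge1$. Define

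$$K(a)=\ln\frac{\Gamma(|a|+k/2)}{\Gamma(k/2)}-\sum_x\ln\frac{\Gamma(a(x)+1/2)}{\Gamma(1/2)},\qquad\Phi(a)=\sum_xa(x)\ln\frac{|a|}{a(x)}.$$

The letter $x_t$ costs $K(a_t)-K(\beta a_{t-1})$. We have $K(a)-\Phi(a)=H_k(|a|)-\sum_xH_1(a(x))$, where

$$H_j(m)=\ln\frac{\Gamma(m+j/2)}{\Gamma(j/2)}-m\ln m+m.$$

The digamma function $\psi$ is concave and satisfies $\psi(m+\frac12)>\ln m$, $\psi(m+1)<\ln m+\frac1{2m}$ and $\psi'(m+1)<\frac1m$. These give $H_1'\ge0$ and $H_k'(m)\le d/(2m)$. Also $H_1(0)=0$, $H_k(1)-H_1(1)=\ln k$ and $a_n(x_n)\ge1$. Therefore

$$K(a_t)-K(\beta a_t)\le\gamma\Phi(a_t)+\frac d2\ln\frac1\beta,\qquad K(a_n)\le\Phi(a_n)+\frac d2\ln\alpha+\ln k.\tag{11}$$

The left sides, with $t$ ranging over $t<n$, add up to $-\ln Q_\gamma(x_{1:n})$.

Now let $f_t=-\ln\theta_t$. Summation by parts gives

$$\sum_tf_t(x_t)=\sum_{t<n}\langle a_t,f_t-\beta f_{t+1}\rangle+\langle a_n,f_n\rangle.$$

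Gibbs' inequality states that $\langle a,f\rangle\ge\Phi(a)-|a|\ln\sum_xe^{-f(x)}$. With $f=\alpha(f_t-\beta f_{t+1})$ it shows that the $t$-th term is at least $\gamma\Phi(a_t)-J_t$. With $f=f_n$ it shows that the last term is at least $\Phi(a_n)$. Compare with (11). □

We call a source geometrically drifting with ratio $c>1$ if $1/c\le\theta_t(x)/\theta_{t+1}(x)\le c$ always. This is the two-sided form of the definition of Sunehag et al. (2012), with dependence on the past allowed.

**Corollary 7.** *For such a source and every string,*

$$\ln\frac{P(x_{1:n})}{Q_\gamma(x_{1:n})}\le n\left(\frac{\ln^2c}{2\gamma^2}+\frac d2\ln\frac1{1-\gamma}\right)+\frac d2\ln\frac1\gamma+\ln k.\tag{12}$$

*For $\gamma=(2d^{-1}\ln^2c)^{1/3}$ and $c\to1$, the coefficient of $n$ is $(\frac34+o(1))(2d^2\ln^2c)^{1/3}$.*

*Proof.* As a function of $\alpha$, $J_t$ vanishes at $0$ and $1$. Its second derivative is the variance of a variable in $[-\ln c,\ln c]$. Hence $J_t\le\frac12\alpha(\alpha-1)\ln^2c$, a bound that also appears in Bun and Steinke (2016). □

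For comparison, the bound that Sunehag et al. (2012) state for geometric drift has order $(\ln c)^{1/2}$ at the best window length. It holds in expectation and away from the end points.

## 3 Windowed and Filtered Estimation

Windowed KT with length $W$ applies the KT rule to the last $W_t=\min\{W,t-1\}$ letters. No choice of $W$ matches discounting.

**Theorem 8.** *In the slow drift limit, for $L\le1/(2k)$ and any choice of $W=W(n,\Delta)\ge1$, the worst-case redundancy of windowed KT over $\mathcal D(n,\Delta,L)$ is at least*

$$\left(2/\sqrt3-o(1)\right)n\,(d^2\Delta)^{1/3}.$$

*Proof.* Use the source from the proof for Theorem 1, with all seeds zero. Passing to a subsequence, assume that $Wh\to b\in[0,\infty]$. Fix $S<T$, put $J=\lfloor S/h\rfloor$, and consider a time $t$ more than $J$ steps into a block. Discarding $o(n)$ times, we may assume that $th\to\infty$.

Let $q_t$ be the windowed prediction. When the projection is inactive in the block, $\mathbf 1_{x_i}=\phi_i+\xi_i$ there, and (9) gives

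$$q_t-\theta_t=Y+\sum_{j=1}^Jc_j\xi_{t-j},\qquad c_j=2h\chi_j+\frac{1\{j\le W_t\}-2h\sum_{i=1}^{W_t}\chi_{j-i}}{W_t+k/2},$$

where $Y$ is a function of $x_{<t-J}$. Both sides of the first identity are bounded for fixed $T$, and the exceptional event has probability $o(h)$. By orthogonality of martingale differences,

$$E\|q_t-\theta_t\|^2\ge(d-o(1))\sum_{j\le J}c_j^2-o(h).$$

If $b=0$, then $c_j\ge(1-o(1))/(W+k/2)$ for $j\le W$, so $h^{-1}\sum c_j^2\to\infty$. If $b>0$, Riemann sums give $h^{-1}\sum c_j^2\to\int_0^Sf^2$, where

$$f(s)=2(1-e^{-s})+\frac1b\left(1\{s<b\}-2\int_{\max\{s-b,0\}}^s(1-e^{-y})\,dy\right).$$

For $b=\infty$ the second term is zero and $\int_0^\infty f^2=\infty$. Pinsker's inequality therefore settles the cases $b=0$ and $b=\infty$, with $S$ and $T$ large.

For $0<b<\infty$, direct integration gives

$$\int_0^\infty f^2=\frac1b+\frac{4b}3\ge\frac4{\sqrt3}.$$

Take $S>b$, so that the window lies inside the block. By Azuma's inequality, $\|q_t-u\|\le h^{1/4}$ except with probability $o(h)$. Hence

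$$E\,KL(\theta_t\|q_t)\ge\frac{dh}2\int_0^Sf^2-o(h).$$

The times considered make up a fraction $1-S/T-O(T^{-1/2})-o(1)$ of all times. Let $T\to\infty$, then $S\to\infty$, then $\varepsilon\to0$. □

**Example 9.** *On individual strings the gap is much larger. Consider $0^W1^W0^W1^W\cdots$. Windowed KT gives each run after the first the probability*

$$\frac{\Gamma(W+1/2)}{\Gamma(1/2)(W+1)^W}\le\sqrt2\left(\frac W{W+1}\right)^We^{-W}\le e^{-W},$$

*because $H_1$ increases to $\frac12\ln2$. On these runs it loses at least $1-\ln2$ nats per letter to a fair coin, for every $W$. By Theorem 6, discounted KT loses at most $\frac12\ln\frac1{1-\gamma}$ per letter in the long run, on every string.*

**Independent letters.** The least favourable sources above react to their own output. If the path $\theta_{1:n}$ must be fixed in advance, the constant drops from $1$ to $(3/\pi^2)^{1/3}\approx0.672$. We attain it with a different linear filter.

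**Theorem 10.** *Fix $L\in(0,1/(2k)]$. In the slow drift limit, the minimax redundancy over the sources in $\mathcal D(n,\Delta,L)$ with independent letters is*

$$(1+o(1))\,n\,(3d^2\Delta/\pi^2)^{1/3}.$$

*Proof.* Put $\nu=(3\pi\Delta/d)^{1/3}$, so that the claimed value is $nd\nu/\pi$.

*Upper bound.* Cut time into blocks of length $B=\lceil\nu^{-1}\ln^{3/2}(1/\nu)\rceil$. Call a block quiet if its drift $D_b$ is at most $\nu^{3/2}$. For each block, specify whether it is quiet, and specify a grid distribution $a$ within $\nu^2$ of its first parameter. Mixing uniformly over these choices costs $O(\ln(1/\nu))$ per block, which is $o(n\nu)$ in total.

There are $O(n\nu^{3/2})$ blocks that are not quiet. On each of them run $Q_\gamma$ afresh with $\gamma=\nu^{3/4}$. By Theorem 2 they cost $O(n\nu^{3/2}\gamma B+n\Delta/\gamma^2)=o(n\nu)$ altogether.

On a quiet block use the norm $\|z\|_a^2=\sum_xz(x)^2/a(x)$. By Cauchy-Schwarz, all its parameters lie in the ball of radius $\nu^{1/5}$ around $a$. On this ball $KL$ is $\frac12+o(1)$ times the squared distance.

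Let $F$ be the outer function on the unit disc with $F(0)=1$ and

$$|F(e^{i\omega})|=\frac A{\max\{|1-e^{i\omega}|,\nu\}}.$$

Since $\int\ln|1-e^{i\omega}|\,d\omega=0$, the normalisation gives $\ln A=(1+o(1))\nu/\pi$. Write $(1-\zeta)F(\zeta)=1-\sum_{j\ge1}b_j\zeta^j$. The $b_j$ are real, and Parseval's identity gives

$$\sum_jb_j^2=\frac{A^2}{2\pi}\int_{-\pi}^\pi\min\left\{1,\frac{|1-e^{i\omega}|^2}{\nu^2}\right\}d\omega-1=(1+o(1))\frac{4\nu}{3\pi}.$$

Counting time from the start of the block, predict with the projection of $a+\sum_{j<t}b_j(\mathbf 1_{x_{t-j}}-a)$ onto the ball. Projection only reduces the error.

Before projection, the variance per step is at most $(d+o(1))\sum b_j^2$. The bias is, up to sign, the filter $F$ applied to the increments of $\theta_t-a$, with $\theta_t-a$ taken as zero before the block. Since $|F|\le A/\nu$, the squared biases sum to at most $(2+o(1))D_b/\nu^2+O(\nu^2)$. The total redundancy is therefore at most

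$$(1+o(1))\,n\left(\frac\Delta{\nu^2}+\frac{2d\nu}{3\pi}\right)=(1+o(1))\frac{nd\nu}\pi.$$

*Lower bound.* Fix $\varepsilon>0$ and a large integer $J$. On blocks of length $B=\lceil(1+\varepsilon)\pi J/\nu\rceil$ let

$$\theta_t=u+\sum_{j\le J}z_j\varphi_j(t),\qquad\varphi_j(t)=\sqrt{2/B}\,\sin(\pi jt/B),\qquad z_j\in\mathcal Z.$$

These paths equal $u$ at $t=0$ and $t=B$, so they can be concatenated. Use $u$ on any leftover letters.

Let $\mathcal E$ be the event that $\sum_jj^2\|z_j\|^2\le\frac23(1+\varepsilon)dJ^3$. On $\mathcal E$, for small $\Delta$, the drift per block is at most

$$\left(\tfrac12+o(1)\right)(\pi/B)^2\sum_jj^2\|z_j\|^2\le B\Delta.$$

Take the $z_j$ to be independent centred Gaussians with variance $(J/j)^2-1$ in each orthonormal coordinate. Chebyshev's inequality gives $q:=\Pr(\mathcal E^c)=O(1/J)$. Let $Y_j$ be $z_j$ plus independent standard Gaussian noise. Then

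$$I(z;Y)=d\ln(J^J/J!)=dJ-O(\ln J).$$

Conditioning on $\mathcal E^c$ multiplies second moments by at most $1/q$, so $I(z;Y\mid\mathcal E^c)\le dJ+\frac12dJ\ln(1/q)$. Since

$$I(z;Y)\le\ln2+I(z;Y\mid\mathcal E)+q\,I(z;Y\mid\mathcal E^c),$$

we get $I(z;Y\mid\mathcal E)\ge dJ-O(\ln J)$.

Draw $z$ independently for each block from its law given $\mathcal E$. By the central limit theorem, the statistics $\sum_t\varphi_j(t)(\mathbf 1_{x_t}-u)$ converge in law to the $Y_j$, jointly with $z$. Mutual information is lower semicontinuous under weak convergence, so each block carries at least $dJ-O(\ln J)-o(1)$ nats about $z$. Sum over the $\lfloor n/B\rfloor$ blocks and use (10). Then let $J\to\infty$ and $\varepsilon\to0$. □

## 4 Consequences for Compression and for Detecting Change Points and Outliers

**Compression.** The letters that follow a given context arrive at random times. Even if a tree source has a fixed parameter path, the parameters met in one context therefore depend on earlier letters. Bounds for independent letters do not cover this situation, but the proof for Theorem 2 does.

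Let $k=2$, and fix a maximal depth and an initial context. Adaptive CTW with rate $\gamma$ runs a discounted KT estimator in every node and updates it whenever the node is visited. By the weighting identity of Willems et al. (1995), its probability is

$$\sum_{\mathcal S}2^{-\Gamma(\mathcal S)}\prod_{s\in\mathcal S}Q_\gamma(x|_s).$$

Here $\mathcal S$ ranges over the context trees of at most the given depth, $x|_s$ is the subsequence seen in leaf $s$, and the model cost satisfies $\Gamma(\mathcal S)\le2|\mathcal S|-1$.

For any source $P$, let $D_{\mathcal S}(P)$ be the expected sum of $KL(\theta_t\|\theta_{t'})$ over all pairs $t<t'\le n$ of consecutive visits to the same leaf of $\mathcal S$. A stationary tree source with model $\mathcal S$ has $D_{\mathcal S}=0$.

**Corollary 11.** *For every source $P$ and every such tree $\mathcal S$, adaptive CTW satisfies the bound of Theorem 2, with $D_{\mathcal S}(P)$ in place of $D(P)$ and with last term $C|\mathcal S|\ln^2(1/\gamma)$.*

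*Under the first assumptions of Theorem 1, consider the sources with probabilities at least $L$ and with $D_{\mathcal S}(P)\le n\Delta$ for some $\mathcal S$. Their minimax redundancy is $(1+o(1))n\Delta^{1/3}$, and adaptive CTW with $\gamma=2\Delta^{1/3}$ attains it.*

*Proof.* Keep only the term $\mathcal S$ of the mixture, and run the proof for Theorem 2 along the visits to each leaf. The leaf visited at time $t$ and the number of earlier visits to it are determined by $x_{<t}$. So Step 2 holds conditionally on $x_{<t}$, while Steps 3 and 4 hold on every path. The numbers of visits add up to $n$, and each leaf pays the start-up term once. The lower bound follows from Theorem 1, by taking the tree with one leaf. □

No mixing or ergodicity assumption is needed.

**Detecting change points and outliers.** A detector based on code lengths must stay quiet while the source only drifts. Fix a stretch of $n$ letters and start $Q_\gamma$ at its beginning. Let $Q'$ be any competing code chosen in advance. It might restart at a candidate change point, or code a candidate outlier uniformly. Use the saving $\ln(Q'/Q_\gamma)$ as the score.

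**Corollary 12.** *Let $b_n$ be the right side of (12). For every geometrically drifting source with ratio $c$ and every $\tau>0$,*

$$\Pr\big(\ln(Q'/Q_\gamma)\ge b_n+\tau\big)\le e^{-\tau}.$$

*Proof.* By (12) the event implies $Q'/P\ge e^\tau$. Since $E_P(Q'/P)\le1$, Markov's inequality applies. □

With the rate of Corollary 7 and $n=O(1/\gamma)$, we have $b_n=\frac d2\ln(1/\gamma)+O(1)$. Over one memory length, tolerating the drift thus adds only a constant to the usual parameter cost.

## 5 Conclusion

For slowly drifting sources with arbitrary dependence on the past, the minimax redundancy is asymptotically $(d^2\Delta)^{1/3}$ nats per letter. Discounted counts attain it, both alone and inside CTW, and moving windows do not. The exact constant is proved for a fixed alphabet and for probabilities well above $\Delta^{1/3}$. Without the lower limit on the probabilities we have determined the order, and the constant remains open.

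## References

Baby, D. & Wang, Y.-X. (2019), Online forecasting of total-variation-bounded sequences, *in* 'Advances in Neural Information Processing Systems 32'.

Bun, M. & Steinke, T. (2016), Concentrated differential privacy: Simplifications, extensions, and lower bounds, *in* 'Theory of Cryptography Conference', pp. 635–658.

Butman, S. (1969), 'A general formulation of linear feedback communication systems with solutions', *IEEE Transactions on Information Theory* **15**(3), 392–400.

Kim, Y.-H. (2006), 'Feedback capacity of the first-order moving average Gaussian channel', *IEEE Transactions on Information Theory* **52**(7), 3063–3079.

Krichevsky, R. E. & Trofimov, V. K. (1981), 'The performance of universal encoding', *IEEE Transactions on Information Theory* **27**(2), 199–207.

Mattern, C. (2015), 'On probability estimation by exponential smoothing', arXiv:1501.01202.

Mattern, C. (2018), Generalized probability smoothing, *in* 'Data Compression Conference'. arXiv:1712.02151.

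Merhav, N. (1993), 'On the minimum description length principle for sources with piecewise constant parameters', *IEEE Transactions on Information Theory* **39**(6), 1962–1967.

Moroshko, E. & Crammer, K. (2013), A last-step regression algorithm for non-stationary online learning, *in* 'Artificial Intelligence and Statistics'.

Mourtada, J. (2023), 'Universal coding, intrinsic volumes, and metric complexity', arXiv:2303.07279.

Muth, J. F. (1960), 'Optimal properties of exponentially weighted forecasts', *Journal of the American Statistical Association* **55**(290), 299–306.

O'Neill, A., Hutter, M., Shao, W. & Sunehag, P. (2012), Adaptive context tree weighting, *in* 'Data Compression Conference', pp. 317–326.

Pinsker, M. S. (1980), 'Optimal filtering of square-integrable signals in Gaussian noise', *Problems of Information Transmission* **16**(2), 120–133.

Schalkwijk, J. P. M. & Kailath, T. (1966), 'A coding scheme for additive noise channels with feedback I: No bandwidth constraint', *IEEE Transactions on Information Theory* **12**(2), 172–182.

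Sunehag, P., Shao, W. & Hutter, M. (2012), Coding of non-stationary sources as a foundation for detecting change points and outliers in binary time-series, *in* 'Australasian Data Mining Conference'.

Takeuchi, J. & Yamanishi, K. (2006), 'A unifying framework for detecting outliers and change points from time series', *IEEE Transactions on Knowledge and Data Engineering* **18**(4), 482–492.

Willems, F. M. J. (1996), 'Coding for a binary independent piecewise-identically-distributed source', *IEEE Transactions on Information Theory* **42**(6), 2210–2217.

Willems, F. M. J., Shtarkov, Y. M. & Tjalkens, T. J. (1995), 'The context-tree weighting method: Basic properties', *IEEE Transactions on Information Theory* **41**(3), 653–664.

Zhang, Y.-J., Wang, Y.-X., Zhao, P. & Jamieson, K. (2026), 'Universal dynamic portfolios', arXiv:2609.34643.
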